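# A Two-Inequality Proof of Convergence for Distributed GNN Training with Periodic Feature Fetching

Claude

*Autonomous unpublished manuscript*

***Abstract*—When node features are split among the workers that train a *Graph Neural Network* (GNN), an iteration that skips feature fetching uses a biased gradient. Du et al. (INFOCOM 2024) proved that training still converges if each run of skipped fetches is short relative to the squared gradient norm at the preceding fetch. Their setting has an $L_f$-smooth loss with a minimum, a learning rate $\eta\le 1/L_f$, unbiased gradients at fetches, and bounded bias and variance. We give a shorter, self-contained proof with the same hypotheses and constants. We treat the whole training run as one vector. The fetching condition then bounds one quadratic expression from below, smoothness bounds it from above, and the theorem is the comparison of the two bounds. The underlying algebra is classical, but no descent lemma is needed for either kind of iteration. In the same setting, we also show that the factor $1-\eta L_f$ in the fetching condition can be raised to any value below $(2-\eta L_f)^2$, at the cost of an explicit factor in the bound. For $\eta<1/L_f$, convergence can fail at that value.**

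## I. Introduction

Feature-only partition [2] gives each worker a slice of every node's feature vector. A worker can fetch the missing slices before computing a gradient, which is slow, or replace them by zeros, which introduces bias. Du et al. [1] alternate between the two. Their main result, Theorem 4 of [1], gives a condition on the fetching schedule under which the bias disappears from the convergence bound. Their communication plan rests on this result.

The proof in [1] derives one descent inequality for iterations without fetching and another for iterations with fetching. It sums the two families and then cancels the accumulated bias against a negative term in the second family. Three observations suggest a shorter route: (1) The conclusion concerns only a sum over the run, so no single iteration has to make progress. (2) The summed smoothness inequality is the same for every schedule. (3) The summed fetching condition says that the bias of the run is small relative to its mean update direction.

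This raises a question: can the two summed statements be compared directly? They can, and our contributions are as follows.

▷ We prove Theorem 4 of [1], under its own hypotheses and with its exact constants, by placing two inequalities side by side (Sec. III-A). The proof invokes no lemma and no cited result.

▷ We recover the other convergence theorem of [1], on training without fetching, as a by-product. It is no longer a prerequisite (Sec. III-B).

▷ Under the same assumptions, we relax the constant in the fetching condition to any value below $(2-\eta L_f)^2$. A two-worker example shows that this threshold is exact when $\eta<1/L_f$ (Sec. IV).

## II. Motivations and Related Works

### A. Training with Periodic Feature Fetching

Let $\mathcal L$ be the training loss. From a fixed $w_1$, the workers update the model parameters by

$$w_{t+1}=w_t-\eta g_t,\qquad t=1,\dots,T, \tag{1}$$

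where $g_t$ is the average of their mini-batch gradients. It is computed from complete features when $t\in\mathcal T_w$ and from zero-padded local features when $t\in\mathcal T_{w/o}$. These two sets partition $[T]=\{1,\dots,T\}$.

Under *periodic fetching*, $[T]$ consists of $\Lambda$ consecutive blocks. Block $\lambda$ starts with a fetching iteration $t_\lambda$ and continues with $\tau_\lambda\ge0$ iterations without fetching. Thus $\mathcal T_w=\{t_1,\dots,t_\Lambda\}$ and $|\mathcal T_{w/o}|=\sum_\lambda\tau_\lambda$. The schedule is deterministic, except in Remark 2.

### B. Analyses of Inexact Gradient Methods

*1) Per-iteration Analyses:* Ghadimi and Lan [3] analyze unbiased *stochastic gradient descent* (SGD) on smooth nonconvex losses, and our treatment of sampling noise is theirs. Ajalloeian and Stich [4] prove a descent lemma for biased SGD, and Demidovich et al. [5] organize the many bias models in use. Two issues arise when this approach is applied to periodic fetching.

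**Problem 1: A uniform bias model leaves an error floor.** The results of [4], [5] impose one bias bound on all iterations. They give no credit for the unbiased ones, so their bounds retain a term proportional to the bias.

**Problem 2: Two bias models require two analyses.** The proof in [1] removes the floor by estimating the two kinds of iteration separately and reconciling the estimates afterwards.

*2) Relative and Accumulated Errors:* Measuring a gradient error against the *approximate* gradient is an idea we take from Carter [6]. Khanh et al. [7] impose such a condition at every step of gradient descent. It fails here at individual iterations, where the bias may far exceed the update direction.

The closest earlier argument is the analysis of the SARAH method by Nguyen et al. [8], [9]. Their Lemma 1 bounds the summed squared gradients by a loss term, plus the summed squared errors, minus $1-\eta L_f$ times the summed squared directions. They then cancel the last two sums. A one-step form appears in the analysis of PAGE [10]. Our identity (9) is the algebra behind that lemma, and we claim no novelty for it.

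These works lead to the question we address: ***Is the fetching condition simply a relative error condition on the entire run?***

## III. Convergence under Feature Fetching

Write

$$a_t=\nabla\mathcal L(w_t),\qquad m_t=E[g_t\mid w_t],\qquad \theta=\eta L_f,\qquad \Delta=\mathcal L(w_1)-\mathcal L(w^*).$$

There are finitely many possible mini-batches, so all expectations are finite. The following assumptions restate the setting of [1].

**Assumption 1 (Smoothness).** *The loss $\mathcal L$ has a minimizer $w^*$, and for some $L_f>0$ and all $y,y'$,*

$$\mathcal L(y)\le\mathcal L(y')+\langle\nabla\mathcal L(y'),y-y'\rangle+\tfrac{L_f}{2}\|y-y'\|^2. \tag{2}$$

**Assumption 2 (Bias and Variance).** *For $t\in\mathcal T_w$, we have $m_t=a_t$ and $E\|g_t-m_t\|^2\le\hat\sigma_{var}$. For $t\in\mathcal T_{w/o}$, we have $E\|a_t-m_t\|^2\le\sigma_{bias}$ and $E\|g_t-m_t\|^2\le\sigma_{var}$.*

The three constants may be taken to be maxima over the run, as in [1]. We put $\sigma=\max(\sigma_{var},\hat\sigma_{var})$.

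Capital letters denote whole sequences: $A=(a_t)$, $M=(m_t)$ and $G=(g_t)$, with $t\in[T]$. For such sequences we use the inner product and norm

$$\langle X,Y\rangle=\sum_{t=1}^T E\langle x_t,y_t\rangle,\qquad \|X\|^2=\langle X,X\rangle. \tag{3}$$

### A. The Case with Periodic Fetching

The next statement is Theorem 4 of [1], together with the bound (14) that gives it quantitative form there.

**Theorem 1 (Convergence with Periodic Fetching).** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/L_f$, and suppose that*

$$\tau_\lambda\,\sigma_{bias}\le(1-\theta)\,E\|a_{t_\lambda}\|^2,\qquad\forall\lambda\in[\Lambda]. \tag{4}$$

*Then*

$$\sum_{t=1}^TE\|\nabla\mathcal L(w_t)\|^2\le R:=\frac{2\Delta}{\eta}+\theta\big(|\mathcal T_{w/o}|\,\sigma_{var}+|\mathcal T_w|\,\hat\sigma_{var}\big). \tag{5}$$

*In particular, if $T\ge L_f^2$ and $\eta=1/\sqrt T$, then the average of $E\|\nabla\mathcal L(w_t)\|^2$ over $t\in[T]$, and hence its minimum, is at most $(2\Delta+L_f\sigma)/\sqrt T$.*

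*Proof.* The sequences $A$ and $M$ agree on $\mathcal T_w$, so summing (4) gives

$$\|A-M\|^2\le\sum_\lambda\tau_\lambda\sigma_{bias}\le(1-\theta)\sum_{t\in\mathcal T_w}E\|m_t\|^2\le(1-\theta)\|M\|^2. \tag{6}$$

Expanding the square on the left, we obtain

$$\|A\|^2\le 2\langle A,M\rangle-\theta\|M\|^2. \tag{7}$$

By (1) and (2), $2\langle a_t,g_t\rangle-\theta\|g_t\|^2\le\frac2\eta\big(\mathcal L(w_t)-\mathcal L(w_{t+1})\big)$. Summing and taking expectations gives $2\langle A,G\rangle-\theta\|G\|^2\le2\Delta/\eta$. The noise $G-M$ is orthogonal to $A$ and $M$, because $E[g_t-m_t\mid w_t]=0$ while $a_t$ and $m_t$ are functions of $w_t$. Therefore

$$2\langle A,M\rangle-\theta\|M\|^2\le\frac{2\Delta}{\eta}+\theta\|G-M\|^2\le R. \tag{8}$$

Together, (7) and (8) give (5). For the last claim, divide by $T$ and use $R\le2\Delta/\eta+\theta T\sigma$. □

**Discussion.** The proof treats $T$ iterations as a single step. Shifting the trajectory $W=(w_1,\dots,w_T)$ by one index gives $W-\eta G$. This is one inexact gradient step on the function $\sum_tE\mathcal L(w_t)$, whose gradient is $A$ and whose value drops by at most $\Delta$. By (6), the mean direction of the step has relative error at most $\sqrt{1-\theta}$. Since (6) and (7) are equivalent, this is exactly the error that the comparison with (8) can absorb. That explains the factor $1-\eta L_f$ in (4).

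**Remark 1** The bound holds for each finite $T$. Its convergence to zero requires $\sigma=o(\sqrt T)$, for example a variance bound independent of $T$. The limit taken in [1] uses this implicitly. Stopping inside a block only lowers the last $\tau_\lambda$, which preserves (4).

**Remark 2** The proof also covers schedules computed from the observed iterates. Define $m_t$ by conditioning on the history before mini-batch $t$. Suppose that, almost surely, $m_t=a_t$ at fetches, $\|a_t-m_t\|^2\le\sigma_{bias}$ elsewhere, and (4) holds without the expectation. Then the chain (6) holds on every sample path before expectations are taken. The first inequality of (8) does not involve the schedule. Hence $\|A\|^2\le2\Delta/\eta+\theta\|G-M\|^2$.

### B. The Case with Arbitrary or No Fetching

Without (4), we replace (7) by the identity from which it came:

$$\|A\|^2=\big(2\langle A,M\rangle-\theta\|M\|^2\big)+\|A-M\|^2-(1-\theta)\|M\|^2. \tag{9}$$

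**Corollary 2 (Arbitrary Schedules).** *Under Assumptions 1 and 2, with $0<\eta\le1/L_f$ and any partition of $[T]$ into $\mathcal T_w$ and $\mathcal T_{w/o}$,*

$$\sum_{t=1}^TE\|a_t\|^2\le R+|\mathcal T_{w/o}|\,\sigma_{bias}-(1-\theta)\sum_{t\in\mathcal T_w}E\|a_t\|^2. \tag{10}$$

*Proof.* The derivation of (8) did not use (4), so the parenthesis in (9) is at most $R$. Moreover, $\|A-M\|^2\le|\mathcal T_{w/o}|\sigma_{bias}$ and $\|M\|^2\ge\sum_{t\in\mathcal T_w}E\|a_t\|^2$. □

**Discussion.** Inequality (10) is inequality (13) of [1], from which its communication plan is derived. Taking $\mathcal T_w=\emptyset$, $T\ge L_f^2$ and $\eta=1/\sqrt T$ yields the bound in Theorem 1 of [1]:

$$\min_{t\in[T]}E\|\nabla\mathcal L(w_t)\|^2\le\frac{2\Delta+L_f\sigma_{var}}{\sqrt T}+\sigma_{bias}.$$

## IV. Fetching Threshold

This section is not needed for Theorem 1. It determines how far (4) can be relaxed, using one fact that (6) discards: the bias vanishes on $\mathcal T_w$. The first estimate follows the Cauchy–Schwarz argument in [7, Theorem 3.2], applied to the whole run.

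**Theorem 3 (Longer Fetching Intervals).** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/L_f$, and let $\sqrt{1-\theta}\le\rho<2-\theta$. If*

$$\tau_\lambda\,\sigma_{bias}\le\rho^2\,E\|a_{t_\lambda}\|^2,\qquad\forall\lambda\in[\Lambda], \tag{11}$$

*then*

$$\sum_{t=1}^TE\|\nabla\mathcal L(w_t)\|^2\le\frac{1-\rho+\rho^2}{2-\theta-\rho}\,R. \tag{12}$$

*Proof.* Write $\|M\|^2=p^2+q^2$ with $p,q\ge0$, where $p^2$ is the contribution of $\mathcal T_w$ and $q^2$ that of $\mathcal T_{w/o}$. Summing (11) gives $\|A-M\|\le\rho p$. Since $A-M$ vanishes on $\mathcal T_w$,

$$2|\langle A-M,M\rangle|\le2\rho pq\le\rho\|M\|^2.$$

By (8),

$$R\ge(2-\theta)\|M\|^2+2\langle A-M,M\rangle\ge(2-\theta-\rho)\|M\|^2.$$

By (8) and (9), $\|A\|^2\le R+(\rho^2-1+\theta)\|M\|^2$, and the coefficient of $\|M\|^2$ is nonnegative. Substituting $\|M\|^2\le R/(2-\theta-\rho)$ gives (12). □

At $\rho^2=1-\theta$, the factor in (12) equals 1. The other endpoint cannot be included, as we show with the quadratic loss used in [1, Lemma 3].

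**Lemma 4 (Failure at the Threshold).** *Let $0<\eta<1/L_f$ and let $T$ be even. There is a noiseless two-worker instance of Assumptions 1 and 2, with $\sigma_{bias}>0$ independent of $\eta$ and $T$ and with $\Delta\le\sigma_{bias}/(2L_f)$, such that (11) holds with $\rho=2-\theta$ and*

$$\|\nabla\mathcal L(w_t)\|^2\ge\tfrac14(1-\theta)^2\sigma_{bias},\qquad\forall t\in[T].$$

*Proof.* Take one node with a self-loop and a nonzero feature $x\in\mathbb R^2$, and let $\mathcal L(w)=\frac{L_f}2\|w-x\|^2$. Each worker holds one coordinate of $x$. The two zero-padded features average to $x/2$, so the direction without fetching is $L_f(w-x/2)$. Thus $\sigma_{bias}=L_f^2\|x\|^2/4$.

Set every $\tau_\lambda=1$ and write $e_t=w_t-x$. A fetching iteration maps $e$ to $(1-\theta)e$, and the next iteration maps this to $(1-\theta)^2e-\theta x/2$. Choose $w_1$ so that $x/2=-(2-\theta)e_1$. Then

$$e_3=\big((1-\theta)^2+\theta(2-\theta)\big)e_1=e_1,$$

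so the iterates have period two. At every fetch, $\|a_t\|^2=\sigma_{bias}/(2-\theta)^2$, which gives equality in (11). At every other iteration, $\|a_t\|^2$ is $(1-\theta)^2$ times this value. Finally, $\Delta=\|a_1\|^2/(2L_f)\le\sigma_{bias}/(2L_f)$. □

**Remark 3** Take $\eta=1/\sqrt T$ and keep $\Delta$ and $\sigma$ bounded. By Theorem 3, any fixed constant below 4 may replace $1-\eta L_f$ in (4), and the $O(1/\sqrt T)$ rate survives. By Lemma 4, the constant 4 may not.

**Remark 4** In the same regime, with fixed $\rho<2$ and fixed $\sigma_{bias}>0$, summing (11) gives $|\mathcal T_{w/o}|\sigma_{bias}\le\rho^2\|A\|^2=O(\sqrt T)$. Conditions of this form therefore let only $O(\sqrt T)$ iterations skip fetching. This agrees with the observation in [1] that $\tau_\lambda$ falls to zero during training.

## V. Proof Comparison

The only published proof of Theorem 1 that we know of is that of [1], and Table I refers to the sketch in its main text. The table also includes the shortest derivation we could assemble from general results. In our notation, Lemma 1 of [9] reads

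$$\|A\|^2\le\frac{2\Delta}{\eta}+\|A-G\|^2-(1-\theta)\|G\|^2.$$

It is stated for SARAH, but its proof applies to any directions. One would prove this lemma, split the noise off its last two terms, recombine the noise terms, and apply (6).

TABLE I: Structure of the Proofs of Theorem 1

| | Du et al. [1] | Through [9] | Sec. III-A |
|---|---|---|---|
| Intermediate results | two descent inequalities and their combined sum | one lemma | none |
| Separate descent analysis for each kind of iteration | yes | no | no |
| Bias carried through the smoothness estimate | yes | yes | no |
| Final step | cancel two sums | cancel two sums | chain (7) and (8) |

Relative to [1], our proof removes both descent analyses and their reconciliation. Relative to the route through [9], the saving is smaller, because the algebra is the same. There it consists in expanding the hypothesis once, so that the lemma never has to be formulated and the smoothness inequality is summed as it stands.

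## VI. Conclusion

Under the assumptions of [1], convergence with periodic feature fetching follows from two bounds on $2\langle A,M\rangle-\eta L_f\|M\|^2$. The fetching condition supplies the lower bound, and smoothness supplies the upper bound. The same upper bound yields the result without fetching and, for $\eta<1/L_f$, the exact threshold $(2-\eta L_f)^2$ for the constant in the fetching condition.
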